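# Local saturation of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate Szász–Mirakyan estimator of a cumulative distribution function (cdf) is examined on regions where the leading term of its bias vanishes. Without any smoothness assumption, it is shown that on a connected open subset of $(0,\infty)^d$ the bias at smoothing level $m$ is of order at least $m^{-1}$, of order exactly $m^{-2}$, or exponentially small. The last case occurs precisely when the cdf agrees on the region with an element of a space of rational functions of dimension $(d+1)!$, built from polynomials and Plackett–Luce ranking probabilities. For smooth cdfs, the three cases give the empirical cdf an optimal deficiency of order $n^{2/3}$, $n^{6/7}$ and $n/\sqrt{\log n}$, respectively. No distribution yields a larger order. The effect of the boundary is also determined: each face of the orthant reached by the region removes $d!$ dimensions, and only polynomials remain when every face is reached.

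## 1 Introduction

Smoothing the empirical cdf lowers its variance and introduces bias. The net gain is commonly measured by the deficiency, which is the number of additional observations that the empirical cdf needs in order to match the smoothed estimator. See Reiss (1981) and Falk (1983) for kernel estimators, and Leblanc (2012) for Bernstein estimators. A smaller bias permits more smoothing and so produces a larger deficiency. For superkernels and band-limited distributions, the gain is even of first order (Chacón et al., 2014).

On the half-line, Hanebeck and Klar (2021) smoothed the empirical cdf with the Poisson weights of Szász (1950). Lyu, Ouimet and Feng (2026) extended this estimator to $[0,\infty)^d$. They found the leading bias term $(2m)^{-1}\sum_j x_j\partial_j^2F$ and derived a deficiency of order $n^{2/3}$. They also pointed out that their expansion is inconclusive when this term vanishes.

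In one dimension that case is simple. The cdf is then locally affine, as in classical saturation theory (DeVore, 1972), and the error is exponentially small (Adell and Cárdenas-Morales, 2025). For $d\ge2$, however, the contributions of different coordinates can cancel, and the equation $\sum_jx_j\partial_j^2F=0$ has an infinite-dimensional space of solutions. How small can the bias then be, for which distributions, and how large can the deficiency become?

One might expect nested classes of distributions with biases of order $m^{-2},m^{-3},m^{-4}$, and so on. The present paper shows that this sequence stops at $m^{-2}$ in every dimension. It identifies all cdfs with a smaller bias and finds the deficiency in each case.

The differential operators involved have been studied in algebra. Their commutation relations, and their polynomial solutions, appear in Hivert and Thiéry (2004) and Bergeron, Garsia and Wallach (2010). The latter paper also contains the regular-sequence argument used below for an upper bound on the dimension. The number of polynomial solutions is given by the rational hit conjecture of Wood (1998), recently proved by Dotsenko with a twisted de Rham complex; see arXiv:2612.35135. No novelty is claimed for that count, although a short proof is included for completeness. To our knowledge, the description of all local solutions, the gap in the bias rates, and the resulting deficiency rates are new.

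For $m\in\mathbb N$ and $x\in[0,\infty)^d$, let $K=(K_1,\dots,K_d)$ have independent components $K_j\sim\mathrm{Poi}(mx_j)$. The Szász–Mirakyan operator is
$$
M_mG(x)=\mathsf E\,G(K/m)=\sum_{k\in\mathbb N_0^d}G(k/m)\prod_{j=1}^d e^{-mx_j}\frac{(mx_j)^{k_j}}{k_j!}.
$$
Let $F_n$ be the empirical cdf of $n$ independent observations from $F$. The estimator and its bias are
$$
F_{m,n}=M_mF_n,\qquad b_m=\mathsf E F_{m,n}-F=M_mF-F.
$$
Unequal smoothing levels are discussed in Section 4.

Throughout, $U\subseteq(0,\infty)^d$ is nonempty, open and connected, and $S\subset U$ is compact with nonempty interior $S^\circ$. The $L^2(S)$ norm is written $\|\cdot\|_S$, and $[d]=\{1,\dots,d\}$. Positive constants $c,C$ may depend on the functions and sets under consideration, but not on $m$ or $n$. Derivatives of nonsmooth functions are taken in the sense of generalized functions. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ is eventually bounded away from zero and infinity.

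Section 2 contains the interior results, and Section 3 treats regions that reach the boundary. Section 4 gives examples in closed form, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Interior properties

The only standing condition excludes the distribution for which the estimator makes no error at all.

**Assumption 1.** $F$ is the cdf of a probability measure on $[0,\infty)^d$ other than the point mass at the origin.

### 2.1 Higher-order bias expansion

Define
$$
L_k=\sum_{j=1}^d x_j\,\partial_j^k,\qquad k\ge2 .
$$
The following Voronovskaja-type expansion carries Proposition 2.1 of Lyu et al. (2026) one term further.

**Proposition 2.1.** *Let $G$ be a function of at most polynomial growth on $[0,\infty)^d$. The following hold uniformly on $S$ as $m\to\infty$.*

*(a) If $G$ vanishes on a neighbourhood of $S$, then $M_mG=O(e^{-cm})$.*

*(b) If $G\in C^2(U)$, then $M_mG=G+L_2G/(2m)+o(m^{-1})$. If $G\in C^\infty(U)$, then*
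$$
M_mG=G+\frac{L_2G}{2m}+\frac1{m^2}\Big(\frac{L_2^2G}{8}-\frac{L_3G}{12}\Big)+O(m^{-3}).
$$

*Proof.* See Appendix A.1.

The first two bias terms therefore vanish on $U$ exactly when $L_2F=L_3F=0$ there. The next subsection solves this system.

### 2.2 Functions reproduced to all orders

A *word* is a sequence $w=(j_1,\dots,j_r)$ of distinct elements of $[d]$, with $0\le r\le d$. Let $I(w)$ be the set of indices that do not occur in $w$, and put
$$
R_w(x)=\prod_{s=1}^r\frac{x_{j_s}}{x_{j_s}+x_{j_{s+1}}+\dots+x_{j_r}},\qquad R_\emptyset=1 .
$$
We set $R_w(x)=0$ if some $x_{j_s}$ is zero. The function $R_w$ is the probability that independent exponential variables with rates $x_{j_1},\dots,x_{j_r}$ are in increasing order (Luce, 1959; Plackett, 1975).

For $I\subseteq[d]$, let $\mathcal P_I$ be the space of polynomials $P$ in the variables $(x_i)_{i\in I}$ that are divisible by $\prod_{i\in I}x_i$ and satisfy $L_2P=L_3P=0$. In particular, $\mathcal P_\emptyset=\mathbb R$. Define the following space of functions on $(0,\infty)^d$:
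$$
\mathcal N_d=\sum_{w}R_w\,\mathcal P_{I(w)} .\tag{2.1}
$$

**Theorem 2.2.**

*(a) The sum (2.1) is direct, and $\dim\mathcal N_d=(d+1)!$.*

*(b) A generalized function $H$ on $U$ satisfies $L_2H=L_3H=0$ if and only if it is the restriction of an element of $\mathcal N_d$.*

*(c) If $P\in\mathcal P_I$, then $M_mP=P$ for every $m$. If $H\in\mathcal N_d$, then $M_mH=H+O(e^{-cm})$ uniformly on $S$.*

*Proof.* See Appendix A.2.

Every local solution is thus rational and extends to the whole open orthant. The space $\mathcal N_1$ consists of the affine functions, while $\mathcal N_2$ has the basis
$$
1,\quad x_1,\quad x_2,\quad x_1x_2,\quad x_1x_2(x_1-x_2),\quad \frac{x_1}{x_1+x_2}.
$$
The multi-affine functions, which are visibly reproduced by $M_m$, account for only $2^d$ of the $(d+1)!$ dimensions.

### 2.3 The three bias rates

Every cdf is of exactly one of the following types on $U$:

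- *type I* if $L_2F\not\equiv0$;
- *type II* if $L_2F\equiv0$ and $L_3F\not\equiv0$;
- *type III* if $L_2F\equiv L_3F\equiv0$, that is, if $F$ agrees on $U$ with an element of $\mathcal N_d$.

The type determines the order of the bias, even when $F$ is discontinuous or singular.

**Theorem 2.3.** *Let $F$ satisfy Assumption 1.*

*(i) If $F$ is of type I, and $S$ is large enough that $L_2F\not\equiv0$ on $S^\circ$, then*
$$\liminf_{m\to\infty}m\|b_m\|_S>0.$$

*(ii) If $F$ is of type II, then it is real analytic on $U$, and $m^2b_m\to-L_3F/12$ uniformly on $S$. Moreover, $\|L_3F\|_S>0$.*

*(iii) If $F$ is of type III, then for all large $m$,*
$$
e^{-Cm}\le\|b_m\|_S\qquad\text{and}\qquad \sup_S|b_m|\le e^{-cm}.
$$

*Proof.* See Appendix A.3.

In particular, a bias that is $o(m^{-2})$ on the compact subsets of $U$, even along a subsequence, is exponentially small and forces $F$ to be rational on $U$. Gaussian smoothing behaves differently. Its leading bias term vanishes for harmonic functions, and the mean value property then gives an exponentially small bias for that entire infinite-dimensional class.

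Types II and III can hold throughout the interior of the support, as Section 4 shows. They cannot hold on the whole orthant.

**Proposition 2.4.** *Under Assumption 1, $F$ is of type I on $(0,\infty)^d$.*

*Proof.* See Appendix A.4.

### 2.4 Optimal deficiency of the empirical cdf

Write $\mathsf{IMSE}_S(\widehat F)=\mathsf E\|\widehat F-F\|_S^2$. Following Lyu et al. (2026), the global deficiency at smoothing level $m$ is
$$
D_S(n,m)=\min\{k\in\mathbb N:\mathsf{IMSE}_S(F_k)\le\mathsf{IMSE}_S(F_{m,n})\}-n .
$$
Theorem 2.3, applied to a ball inside $S$, provides an integer $m_0$ such that
$$
\|b_m\|_S\ge e^{-Cm},\qquad m\ge m_0. \tag{2.2}
$$
The *optimal deficiency* is $D_S(n)=\sup_{m\ge m_0}D_S(n,m)$. The restriction to $m\ge m_0$ discards finitely many levels at which the bias could vanish by accident. The choice of $m_0$ has no effect on what follows. Whenever the derivatives exist, let
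$$
\Sigma_S=\int_SF(1-F),\qquad V_S=\int_S\sum_{j=1}^d\sqrt{\frac{x_j}{\pi}}\,\partial_jF(x)\,dx,\qquad B_S=\frac{\|L_3F\|_S^2}{144}.
$$

**Theorem 2.5.** *Suppose that $\Sigma_S>0$, and let $n\to\infty$.*

*(a) For every such $F$, one has $D_S(n)=O(n/\sqrt{\log n})$.*

*(b) If $L_2F\not\equiv0$ on $S^\circ$, then $D_S(n)=O(n^{2/3})$. If also $F\in C^2(U)$, then $D_S(n)\asymp n^{2/3}$.*

*(c) If $F$ is of type II on $U$, then*
$$
D_S(n)\sim\frac{7V_S}{8\Sigma_S}\Big(\frac{V_S}{8B_S}\Big)^{1/7}n^{6/7},
$$
*and this is attained by $m\sim(8nB_S/V_S)^{2/7}$.*

*(d) If $F$ is of type III and nonconstant on $U$, then $D_S(n)\asymp n/\sqrt{\log n}$. This order is attained by $m=\lceil A\log n\rceil$ for any sufficiently large constant $A$.*

*Proof.* See Appendix A.5.

The smooth case of (b) is the regime studied by Lyu et al. (2026). If $F$ is real analytic and nonconstant on $U$, the three orders in (b)–(d) are the only ones possible, whatever the set $S$ and the dimension. If $F$ is merely $C^2$ and nonconstant, the same holds for all sufficiently large compact $S\subset U$.

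## 3 Near boundary properties

A cdf that puts no mass on the boundary must vanish there, which restricts the rational terms in (2.1). Say that $U$ *reaches face $j$* if it contains a set
$$\{x:\ 0<x_j<\delta,\ (x_i)_{i\ne j}\in U'\},$$
where $\delta>0$ and $U'$ is nonempty and open.

**Theorem 3.1.** *Suppose that $F$ puts no mass on the boundary of the orthant, and that $U$ reaches every face $j$ in a set $J\subseteq[d]$. Then $F$ is of type III on $U$ if and only if it agrees there with an element of*
$$
\bigoplus_{w\text{ not ending in an element of }J}R_w\,\mathcal P_{I(w)} .
$$
*This space has dimension $(d+1-|J|)\,d!$. In particular, if $F$ is of type III on $(0,\delta)^d$, then it agrees there with a polynomial in $\mathcal P_{[d]}$, and $b_m=O(e^{-cm})$ uniformly on $[0,\delta']^d$ for each $\delta'<\delta$.*

*Proof.* See Appendix A.6.

The last bound covers the boundary layer $x=\lambda/m$ considered by Lyu et al. (2026). Within that layer alone, the rates have no gap. For $F(x)=x_1^sx_2\cdots x_d$ on the unit cube, with an integer $s\ge2$, homogeneity and Jensen's inequality show that $b_m(\lambda/m)\asymp m^{-(s+d-1)}$ for each $\lambda\in(0,\infty)^d$.

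## 4 Examples

### 4.1 Bivariate models

**(M1)** The density $\frac35(2+x_1^2-4x_1x_2+x_2^2)$ on the unit square has cdf
$$F(x)=\tfrac15x_1x_2(6+x_1^2-3x_1x_2+x_2^2)$$
there. Since $L_2F=0$ and $L_3F=12x_1x_2/5$, it is of type II on $(0,1)^2$. The bias is $-x_1x_2/(5m^2)+O(e^{-cm})$, and the optimal deficiency has order $n^{6/7}$. Appending independent uniform coordinates gives an example in every dimension $d\ge2$. Type II does not occur for $d=1$.

**(M2)** The density $1+x_1-x_2$ on the unit square has cdf $x_1x_2+x_1x_2(x_1-x_2)/2$ there. It is of type III on $(0,1)^2$, so the optimal deficiency has order $n/\sqrt{\log n}$. Both of its marginals are of type I.

**(M3)** On $[0,1]\times[0,2]$, define
$$
F(x)=\frac37\Big(x_1x_2+\frac{x_1}{x_1+x_2}\Big)\ \text{ if }x_2\ge1,\qquad F(x)=x_2F(x_1,1)\ \text{ if }x_2<1 .
$$
This is a cdf, because $1+(x_1-x_2)/(x_1+x_2)^3\ge0$ when $x_2\ge1$. It is of type III on $(0,1)\times(1,2)$ without being a polynomial there.

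More generally, suppose that $\overline U\subset(0,b)^d$, and let $\chi\in C_c^\infty((0,b)^d)$ equal one on $U$. For $H\in\mathcal N_d$ and small $\varepsilon$, the function $b^{-d}+\varepsilon\,\partial_1\cdots\partial_d(\chi H)$ is a density on $[0,b]^d$. Its cdf equals $b^{-d}x_1\cdots x_d+\varepsilon H$ on $U$. Hence the cdfs of type III span all of $\mathcal N_d$.

### 4.2 Unequal smoothing levels

Smoothing at levels $(a_1m,\dots,a_dm)$, with fixed $a_j$, is the same as smoothing at the common level $m$ after multiplying coordinate $j$ by $a_j$. All the results therefore carry over, and the functions reproduced to all orders become $H(a_1x_1,\dots,a_dx_d)$ with $H\in\mathcal N_d$.

Exact proportionality is needed for the gap in Theorem 2.3. On the unit cube, consider the cdf
$$
F(x)=\tfrac17x_1x_2x_3\,(8+x_1^2-3x_1x_2+x_2^2+x_1-x_3).
$$
At levels $(m,m,m+1)$, the first three Poisson moments give the interior bias $-x_1x_2x_3/\{7m^2(m+1)\}+O(e^{-cm})$, which is of order $m^{-3}$.

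## 5 Concluding remarks

The first two terms of the bias expansion of the Szász–Mirakyan estimator control all the others. If the first vanishes on an open set, the cdf is analytic there and the optimal deficiency of a nonconstant cdf rises from $n^{2/3}$ to at least $n^{6/7}$. If both vanish, the cdf lies in a space of dimension $(d+1)!$ and the deficiency reaches its largest possible order, $n/\sqrt{\log n}$.

The faster rates concern special distributions, and by Proposition 2.4 they disappear once the region of integration is large enough. Two situations have not been classified. One is that of nonproportional smoothing levels. The other arises when $L_2F$ vanishes on $S^\circ$ but on no neighbourhood of $S$, so that the edge of $S$ may dominate the integrated bias.

## Appendix A: Proofs of results

### A.1 Proof of Proposition 2.1

Let $G$ vanish on a neighbourhood $W$ of $S$. By the Cauchy–Schwarz inequality,
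$$|M_mG(x)|^2\le\mathsf E[G(K/m)^2]\,\mathsf P(K/m\notin W).$$
Uniformly on $S$, the first factor is bounded and the second is exponentially small by Chernoff's bound. This proves (a).

By (a) and a smooth cutoff, we may assume in (b) that $G$ has compact support in $U$. The components of $\Delta=K/m-x$ are independent and centered, with
$$
\mathsf E\Delta_j^2=\frac{x_j}m,\qquad \mathsf E\Delta_j^3=\frac{x_j}{m^2},\qquad \mathsf E\Delta_j^4=\frac{3x_j^2}{m^2}+\frac{x_j}{m^3},
$$
and their fifth and sixth moments are $O(m^{-3})$. A second-order Taylor expansion gives the first claim. An expansion with a sixth-order remainder gives
$$
M_mG=G+\frac{L_2G}{2m}+\frac1{m^2}\Big(\frac{L_3G}6+\frac18\sum_{i,j}x_ix_j\partial_i^2\partial_j^2G\Big)+O(m^{-3}).
$$
The double sum equals $L_2^2G-2L_3G$. ∎

### A.2 Proof of Theorem 2.2

Two standard facts are used.

**(F1)** Every generalized solution of a homogeneous linear elliptic equation with real analytic coefficients is real analytic (Hörmander, 1963, Section 7.5).

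**(F2)** Let $\Pi=\mathbb R[x_1,\dots,x_d]$. If $d$ homogeneous polynomials $q_k\in\Pi$ of positive degree have no common zero in $\mathbb C^d\setminus\{0\}$, they form a regular sequence. The ideal they generate then has codimension $\prod_k\deg q_k$, and all relations $\sum_kq_kg_k=0$ are generated by the trivial relations $q_kq_l-q_lq_k=0$ (Eisenbud, 1995, Chapters 17–18).

For $a\in(0,\infty)^d$, fact (F2) applies to the polynomials $\sum_ja_jx_j^k$, with $k$ ranging over $d$ consecutive positive integers. Indeed, suppose that a common zero has distinct nonzero coordinate values $z_1,\dots,z_r$, with $r\ge1$. Then $\sum_sA_sz_s^k=0$ for $r$ consecutive values of $k$, where every $A_s$ is positive. This contradicts the invertibility of Vandermonde matrices.

Equip $\Pi$ with the inner product $\langle p,g\rangle=(p(\partial)g)(0)$. Multiplication by $x_j$ is then adjoint to $\partial_j$, and homogeneous polynomials of different degrees are orthogonal.

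*Step 1: two equations imply all the others.* Leibniz's rule gives
$$
L_kL_l-L_lL_k=(k-l)L_{k+l-1}.
$$
Taking $l=2$ and using induction on $k\ge3$, we see that $L_2H=L_3H=0$ implies $L_kH=0$ for every $k\ge2$.

*Step 2: the solution space has dimension at most $(d+1)!$.* This is the argument of Bergeron et al. (2010, Section 9), applied to local solutions. Let $\mathcal H$ be the space of solutions on $U$. Its elements are analytic by (F1), since $L_2$ is elliptic on $U$.

Fix $a\in U$, and let $h(x-a)$ be the lowest-order homogeneous Taylor term at $a$ of a nonzero $H\in\mathcal H$. Write
$$
L_k=q_k(\partial)+\sum_j(x_j-a_j)\partial_j^k,\qquad q_k(x)=\sum_ja_jx_j^k .
$$
The first part lowers the degree in $x-a$ by $k$, and the second lowers it by $k-1$. Hence $L_kH=0$ implies $q_k(\partial)h=0$. Thus $h$ lies in the orthogonal complement of the ideal $(q_2,\dots,q_{d+1})$, which has dimension $(d+1)!$ by (F2).

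Now filter $\mathcal H$ by the order of vanishing at $a$. The successive quotients embed in the homogeneous components of this complement, and only $H=0$ vanishes to infinite order. Therefore $\dim\mathcal H\le(d+1)!$.

*Step 3: proof of (c).* Let $P\in\mathcal P_I$, and treat $t=1/m$ as a positive real variable, so that $K_j\sim\mathrm{Poi}(x_j/t)$. Let $e_j$ be the $j$th unit vector. Differentiating, and then using the identity $(x_j/t)\mathsf E\,g(K+e_j)=\mathsf E[K_jg(K)]$, we obtain
$$
\begin{aligned}
\frac d{dt}\mathsf EP(tK)&=\sum_j\mathsf E\Big[K_j\partial_jP(tK)-\frac{x_j}{t^2}\{P(tK+te_j)-P(tK)\}\Big]\\
&=\frac1t\sum_j\mathsf E\big[K_j\{P(tK-te_j)-P(tK)+t\,\partial_jP(tK)\}\big]\\
&=\sum_{k\ge2}\frac{(-t)^{k-2}}{k!}\,\mathsf E\,(L_kP)(tK).
\end{aligned}
$$
This is zero by Step 1. Since $\mathsf EP(tK)\to P(x)$ as $t\to0$, it follows that $M_mP=P$.

Next let $w=(j_1,\dots,j_r)$ be nonempty. Realize $K_j$ as the number of points in $[0,m]$ of a Poisson process with rate $x_j$, the $d$ processes being independent. Let $\tau_j$ be the first point of process $j$. Then
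$$R_w(x)=\mathsf P(\tau_{j_1}<\dots<\tau_{j_r}).$$
Condition on $K$, and suppose that $K_j\ge1$ for each $j$ in $w$. For these $j$, the variable $\tau_j$ is the minimum of $K_j$ independent uniform points of $[0,m]$. The variables $-\log(1-\tau_j/m)$ are therefore independent exponentials with rates $K_j$, and the conditional probability of the ordering is $R_w(K)=R_w(K/m)$. Consequently,
$$
M_mR_w(x)=\mathsf P(\tau_{j_1}<\dots<\tau_{j_r}\le m),\qquad 0\le R_w(x)-M_mR_w(x)\le e^{-mx_{j_r}}.
$$
If $P\in\mathcal P_{I(w)}$, then $P$ and $R_w$ involve disjoint sets of variables, so $M_m(PR_w)=P\,M_mR_w$. This proves (c).

Comparing (c) with Proposition 2.1(b) shows that every $H\in\mathcal N_d$ satisfies first $L_2H=0$ and then $L_3H=0$. By analyticity, restriction to $U$ embeds $\mathcal N_d$ in $\mathcal H$.

*Step 4: the sum is direct.* Let $H=\sum_wP_wR_w$ with $P_w\in\mathcal P_{I(w)}$, and let $x_j\downarrow0$ with the other coordinates fixed. If $j$ does not occur in $w$, then $P_w\to0$. If $j$ occurs before the last position, then $R_w\to0$. If $w=(w',j)$, then $R_w\to R_{w'}$. Hence
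$$
\lim_{x_j\downarrow0}H(x)=\sum_{w'}P_{(w',j)}R_{w'},\tag{A.1}
$$
where $w'$ ranges over the words in $[d]\setminus\{j\}$. The right side is a sum of the form (2.1) in $d-1$ variables.

If $H=0$, induction on $d$, starting from $\mathcal N_0=\mathbb R$, gives $P_w=0$ for every word ending in $j$. Since $j$ is arbitrary, only $P_\emptyset$ remains, and it must vanish too.

*Step 5: $\dim\mathcal P_{[d]}\ge d!$.* As noted in Section 1, this is part of the rational hit theorem. For $\varepsilon\in\mathbb R$ and $k\ge1$, define operators on $\Pi$ by
$$
T_kg=\sum_j(1+\varepsilon x_j\partial_j)(x_j^kg).
$$
The $j$th summand sends $x_j^s$ to $\{1+\varepsilon(s+k)\}x_j^{s+k}$, and summands with different $j$ commute. Hence
$$
T_kT_l-T_lT_k=\varepsilon(l-k)T_{k+l}.\tag{A.2}
$$
Dividing $z^{r-1}$ by $\prod_i(z-x_i)$ gives homogeneous polynomials $c_{r,k}\in\Pi$ of degree $r-k$ (zero if $r<k$) such that $x_j^r=\sum_{k=1}^dc_{r,k}x_j^k$ for every $j$. Therefore
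$$
T_rg=\sum_{k=1}^dT_k(c_{r,k}\,g),\qquad r\ge1.\tag{A.3}
$$

Take free $\Pi$-modules with bases $(u_k)_{1\le k\le d}$ and $(u_{kl})_{1\le k<l\le d}$, where $u_k$ has degree $k$ and $u_{kl}$ has degree $k+l$. Define degree-preserving $\mathbb R$-linear maps by
$$
\Phi_\varepsilon(gu_k)=T_kg,\qquad
\Psi_\varepsilon(gu_{kl})=(T_lg)u_k-(T_kg)u_l-\varepsilon(l-k)\sum_{i=1}^dc_{k+l,i}\,g\,u_i .
$$
By (A.2) and (A.3), $\Phi_\varepsilon\Psi_\varepsilon=0$. At $\varepsilon=0$, the operator $T_k$ is multiplication by $\sum_jx_j^k$. Thus (F2) shows that $\ker\Phi_0=\operatorname{im}\Psi_0$ and that $\operatorname{im}\Phi_0$ has codimension $d!$.

In any fixed degree, both maps are finite matrices whose entries are polynomials in $\varepsilon$. For all but finitely many $\varepsilon$,
$$
\dim\ker\Phi_\varepsilon\ge\operatorname{rank}\Psi_\varepsilon\ge\operatorname{rank}\Psi_0=\dim\ker\Phi_0 .
$$
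The minors of $\Phi_\varepsilon$ of size greater than $\operatorname{rank}\Phi_0$ therefore vanish identically in $\varepsilon$, so $\operatorname{rank}\Phi_1\le\operatorname{rank}\Phi_0$. Summing over degrees, the orthogonal complement of $\operatorname{im}\Phi_1$ has dimension at least $d!$.

At $\varepsilon=1$, we have $T_kg=\sum_j\partial_j(x_j^{k+1}g)$. By (A.3) and adjointness, each $g$ in this complement satisfies $\sum_j\partial_j^{k+1}(x_jg)=0$ for all $k\ge1$. Since
$$
L_{k+1}(x_1\cdots x_d\,g)=x_1\cdots x_d\sum_j\partial_j^{k+1}(x_jg),
$$
the polynomial $x_1\cdots x_d\,g$ belongs to $\mathcal P_{[d]}$.

*Step 6: counting.* There are $d!/(d-r)!$ words of length $r$. By Step 5 in $d-r$ variables, each contributes at least $(d-r)!$ dimensions. Steps 2–4 then give
$$
(d+1)!\ge\dim\mathcal H\ge\dim\mathcal N_d\ge\sum_{r=0}^d\frac{d!}{(d-r)!}\,(d-r)!=(d+1)! .
$$
Equality holds throughout, which proves (a) and (b). ∎

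### A.3 Proof of Theorem 2.3

Since $0\le F\le1$, the function $M_mF$ extends to an entire function on $\mathbb C^d$, and
$$
|M_mF(z)|\le\exp\Big\{m\sum_j(|z_j|-\operatorname{Re}z_j)\Big\}.\tag{A.4}
$$

*Part (i).* Suppose that $m\|b_m\|_S\to0$ along a subsequence, to which we restrict attention. Let $\varphi\in C_c^\infty(S^\circ)$ be nonnegative, and put $L_2^*\varphi=\sum_j\partial_j^2(x_j\varphi)$. It suffices to prove that $\int FL_2^*\varphi=0$. Such functions $\varphi$ span all test functions, so this would give $L_2F\equiv0$ on $S^\circ$, a contradiction.

For compactly supported $G$ and $u\in\mathbb R^d$, write
$$
\Lambda_m(G,u)=m^{-d}\sum_{k\in\mathbb Z^d}G\Big(\frac{k+u}m\Big).
$$
As a function of $x$, the $k$th Poisson weight multiplied by $m^d$ is the density of $\Gamma/m$, where the $\Gamma_j$ are independent gamma variables with shapes $k_j+1$. Fix $b$ such that $S\subset(0,b-1)^d$. Uniformly for $y=k/m\in[0,b]^d$, the variable $\Gamma_j/m-y_j$ has mean $1/m$, second moment $y_j/m+2/m^2$, and third absolute moment $O(m^{-3/2})$. Hence
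$$
\mathsf E\,\varphi(\Gamma/m)=\varphi(y)+\frac{L_2^*\varphi(y)}{2m}+O(m^{-3/2}).
$$
The lattice points outside $[0,b]^d$ contribute $O(e^{-cm})$ to $\int\varphi M_mF$. Also, $F$ is Riemann integrable on boxes, being monotone in each coordinate. It follows that
$$
\int\varphi\,M_mF=\Lambda_m(F\varphi,0)+\frac1{2m}\int FL_2^*\varphi+o(m^{-1}).\tag{A.5}
$$

We now estimate the lattice sum in a second way. By (A.4) and Cauchy's inequalities on polydiscs of radius $m^{-1/2}$, the derivatives of $M_mF$ of order $r$ are $O(m^{r/2})$ on $S$. Integrating by parts $r=d+2$ times, the Fourier transform of $\varphi M_mF$ at $2\pi m\ell$, for $\ell\in\mathbb Z^d\setminus\{0\}$, is $O(m^{-r/2}|\ell|^{-r})$. Poisson summation gives, uniformly in $u$,
$$
\Lambda_m(\varphi M_mF,u)=\int\varphi\,M_mF+o(m^{-1}).\tag{A.6}
$$

Fix $\delta\in(0,1)$. Since $F$ is monotone and $\varphi$ is nonnegative and Lipschitz, every $u\in[0,\delta]^d$ satisfies
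$$
\Lambda_m(F\varphi,-u)-\frac{C\delta}m\le\Lambda_m(F\varphi,0)\le\Lambda_m(F\varphi,u)+\frac{C\delta}m,
$$
with $C$ independent of $\delta$. Average over $u$, substitute $F=M_mF-b_m$ in the two outer terms, and apply (A.6). The integral of $\Lambda_m(|b_m|\varphi,\cdot)$ over a unit cube equals $\int|b_m|\varphi$, so
$$
\Big|\Lambda_m(F\varphi,0)-\int\varphi\,M_mF\Big|\le\frac{C\delta}m+\delta^{-d}\int|b_m|\varphi+o(m^{-1}).
$$
Multiply by $m$, let $m\to\infty$, and then let $\delta\to0$. Together with (A.5), this gives $\int FL_2^*\varphi=0$.

*Part (ii).* If $L_2F\equiv0$, then $F$ agrees almost everywhere on $U$ with an analytic function, by (F1). Right-continuity makes the agreement hold everywhere on $U$. Proposition 2.1(b) gives the limit. The nonzero analytic function $L_3F$ cannot vanish identically on $S^\circ$.

*Part (iii).* By Theorem 2.2(b) and right-continuity, $F=H$ on $U$ for some $H\in\mathcal N_d$. On $S$ we have $b_m=M_m(F-H)+(M_mH-H)$. The upper bound follows from Proposition 2.1(a) and Theorem 2.2(c).

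For the lower bound, we first show that $F(a)\ne H(a)$ at some continuity point $a\in(0,\infty)^d$ of $F$. Otherwise, right-continuity would give $F=H$ on the open orthant. Each $R_w$ is homogeneous of degree zero, so $t\mapsto H(tx)$ would be a bounded polynomial on $(0,\infty)$, hence constant. Letting $t\to\infty$ would give $F\equiv1$ on the open orthant, contrary to Assumption 1.

Put
$$q(x)=\prod_{\emptyset\ne J\subseteq[d]}\ \sum_{j\in J}x_j,\qquad G_m=q\,(M_mF-H).$$
Since $qH$ is a polynomial, $G_m$ is entire. Since $M_mF(a)\to F(a)$, there is $\eta>0$ such that $|G_m(a)|\ge2\eta$ for large $m$.

Expanding in tensor products of Legendre polynomials on a cube inside $S$ gives a constant $\rho\ge1$ such that $|p(a)|\le\rho^N\|p\|_S$ for all $N\ge1$ and all polynomials $p$ of degree at most $N$. Choose a polydisc centered at the origin, of radius $R$, that contains $S\cup\{a\}$. By (A.4), $|G_m|\le e^{C_1m}$ on the polydisc of radius $2\rho R$.

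By Cauchy's inequalities, the Taylor polynomial of $G_m$ of degree $N$ differs from $G_m$ by at most $e^{C_1m}(2\rho)^{-N}$ on the smaller polydisc. Applying the polynomial inequality to it yields
$$
2\eta\le|G_m(a)|\le\rho^N\|G_m\|_S+(1+|S|^{1/2})\,e^{C_1m}2^{-N}.
$$
Take $N=Am$, where $A$ is an integer with $2^A>e^{C_1}$. Then $\|G_m\|_S\ge\eta\rho^{-Am}$ for large $m$. Since $G_m=qb_m$ on $S$, the lower bound follows. ∎

### A.4 Proof of Proposition 2.4

Suppose that $L_2F\equiv0$ on $(0,\infty)^d$. Test this equation against $\varphi(x_1)\prod_{j>1}R^{-1}\psi(x_j/R)$, where $\varphi,\psi\in C_c^\infty(0,\infty)$ and $\int\psi=1$. The terms of $L_2$ with $j>1$ contribute $O(1/R)$.

Letting $R\to\infty$ gives $\int F^{(1)}(x_1\varphi)''\,dx_1=0$, where $F^{(1)}$ is the first marginal cdf. Thus $F^{(1)}$ is affine and bounded on $(0,\infty)$, so it equals one there. The same holds for every marginal, which contradicts Assumption 1. ∎

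### A.5 Proof of Theorem 2.5

The condition $\Sigma_S>0$ implies Assumption 1. Let $K'$ be an independent copy of $K$. As in Lyu et al. (2026),
$$n\,\mathsf{Var}\,F_{m,n}(x)=\mathsf EF\{(K\wedge K')/m\}-\{M_mF(x)\}^2.$$
Therefore $n\,\mathsf{IMSE}_S(F_{m,n})=\Sigma_S-v_m+n\|b_m\|_S^2$, where
$$
v_m=\int_S\Big[F(x)-\mathsf EF\Big(\frac{K\wedge K'}m\Big)+\{M_mF(x)\}^2-F(x)^2\Big]dx .
$$

We first show that, for every $F$,
$$
|v_m|\le Cm^{-1/2}.\tag{A.7}
$$
Let $h=m^{-1/2}$, and let $Z$ be either $K/m$ or $(K\wedge K')/m$. By the fourth moment bound, the event $(r-1)h\le\|Z-x\|_\infty<rh$ has probability at most $Cr^{-4}$, uniformly in $x\in S$ and $r\in\mathbb N$. On this event,
$$|F(Z)-F(x)|\le F(x+rh\mathbf 1)-F(x-rh\mathbf 1),$$
where $F$ is extended by zero outside the orthant. The integral of the right side over a fixed cube containing $S$ is at most the volume of the symmetric difference of two translates of the cube, which is $O(rh)$. Summing over $r$ gives $\int_S\mathsf E|F(Z)-F(x)|\,dx=O(h)$. This proves (A.7), and also shows that $\|b_m\|_S\to0$.

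If $F\in C^2(U)$, then Taylor's formula and the central limit relation
$$
\mathsf E\Big[\frac{K_j\wedge K_j'}m\Big]-x_j=-\frac{\mathsf E|K_j-K_j'|}{2m}\sim-\sqrt{\frac{x_j}{\pi m}}
$$
give, by dominated convergence,
$$
m^{1/2}v_m\to V_S.\tag{A.8}
$$
In (c), in (d) and in the smooth case of (b), the gradient of $F$ is nonnegative and is not identically zero on $S^\circ$. Hence $V_S>0$ in these cases.

Put $\gamma_{n,m}=v_m-n\|b_m\|_S^2$ and $\gamma_n=\sup_{m\ge m_0}\gamma_{n,m}$. Letting $m\to\infty$ shows that $\gamma_n\ge0$. By (2.2) and (A.7), for large $n$ the inequality $\gamma_{n,m}>0$ forces $m\ge c\log n$. Thus $\gamma_n=O((\log n)^{-1/2})$. Since $\mathsf{IMSE}_S(F_k)=\Sigma_S/k$,
$$
D_S(n,m)=\Big\lceil\frac{n\gamma_{n,m}}{\Sigma_S-\gamma_{n,m}}\Big\rceil,\qquad D_S(n)=\frac{n\gamma_n}{\Sigma_S}\{1+o(1)\}+O(1).\tag{A.9}
$$
This proves (a).

In (b), Theorem 2.3(i) gives $\|b_m\|_S\ge c/m$ for $m\ge m_0$. By (A.7), $\gamma_{n,m}>0$ then forces $m\ge cn^{2/3}$. Hence $\gamma_n=O(n^{-1/3})$, which gives the upper bound.

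Now suppose that (A.8) holds with $V_S>0$, and that $\|b_m\|_S^2\sim Bm^{-2r}$ with $B>0$. Only levels $m\ge c\log n$ contribute to $\gamma_n$, and both asymptotic relations hold uniformly on that range. The function $V_Sm^{-1/2}-nBm^{-2r}$ is maximized at $m_*=(4rnB/V_S)^{2/(4r-1)}$, so
$$
\gamma_n\sim\Big(1-\frac1{4r}\Big)V_S\,m_*^{-1/2},
$$
and any $m\sim m_*$ attains this asymptotically. Taking $r=1$ and $B=\|L_2F\|_S^2/4$ completes (b). Taking $r=2$ and $B=B_S$ proves (c).

In (d), Theorem 2.3(iii) gives $n\|b_m\|_S^2=O(1/n)$ for $m=\lceil A\log n\rceil$ with $A$ large. Then $\gamma_{n,m}\sim V_S(A\log n)^{-1/2}$, and the claim follows from (A.9) and (a). ∎

### A.6 Proof of Theorem 3.1

Let $F=\sum_wP_wR_w$ on $U$, and fix $j\in J$. Since $F$ puts no mass on the boundary, $F(x)\to0$ as $x_j\downarrow0$. The right side of (A.1) therefore vanishes on $U'$, and hence everywhere by analyticity. By directness in dimension $d-1$, we get $P_w=0$ for every word ending in $j$. The converse follows from Theorem 2.2(b).

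The words ending in a given $j$ contribute $\dim\mathcal N_{d-1}=d!$ dimensions, which gives the dimension formula. When $J=[d]$, only the empty word remains.

Finally, if $F=P\in\mathcal P_{[d]}$ on $(0,\delta)^d$, then the equality extends to $[0,\delta)^d$, since both sides vanish on the faces. Theorem 2.2(c) gives $b_m=M_m(F-P)$ there. Uniformly for $x\in[0,\delta']^d$, the probability that $K/m\notin[0,\delta)^d$ is $O(e^{-cm})$. The Cauchy–Schwarz bound of Appendix A.1 finishes the proof. ∎
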